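# Offset-free control without a continuous target map: exact conditions and mismatch margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability theory of nonlinear offset-free model predictive control (MPC) assumes that the steady-state target depends continuously on the setpoint and disturbance. We determine what the control problem itself requires in place of this assumption. We consider discrete-time models with compact steady-state sets, a compact convex set of setpoints and disturbances, and standard quadratic terminal ingredients. A controller is *offset-free* if the offset vanishes and the plant settles whenever the setpoint and disturbance increments are small and tend to zero.

Some causal controller is offset-free if and only if the steady-state sets contain a closed family of connected components, none of which can disappear under a small parameter change. For semialgebraic models this is decidable. We then allow mismatch, possibly with memory, whose increments are at most $\mu$ times those of the plant. Some $\mu>0$ can be tolerated if and only if the steady-state sets contain a Lipschitz *set-valued* family. In both cases, MPC with memory in its target selection suffices. For contractive models with output disturbances, and mismatch measured against input moves, the supremum of tolerable $\mu$ is exactly the reciprocal of the best Lipschitz constant. One example tolerates mismatch although every offset-free controller for it is discontinuous.

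## 1 Introduction

Offset-free model predictive control (MPC) removes the tracking error caused by persistent disturbances and model error. An estimator attributes the observed error to a disturbance, a steady-state target problem (SSTP) selects an equilibrium that compensates for it, and a regulator steers toward that equilibrium. This paper concerns what must be true of the equilibria for this scheme, or any other, to succeed.

Muske and Badgwell (2002), Pannocchia and Rawlings (2003), and Morari and Maeder (2012) gave conditions under which a convergent closed loop has no offset. Kuntz and Rawlings (2024) proved closed-loop stability for nonlinear models under small mismatch. They require the offset to vanish whenever the *increments* of the setpoint and disturbance vanish. Such signals need not converge and can cross a discontinuity of the target infinitely often. Accordingly, their Assumptions 7 and 8 require the SSTP solution to be continuous, and Lipschitz when there is mismatch. Their sufficient conditions for these assumptions are local.

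Tracking MPC also relies on Lipschitz steady-state maps (Limon et al., 2018), as does the adaptive design of Köhler (2026, Assumption 3). Some nonconvex output sets and nonunique equilibria can be handled for a fixed setpoint (Cotorruelo et al., 2021; Soloperto et al., 2023). Schiller et al. (2026) give a small-gain analysis of output-feedback MPC at a fixed equilibrium. These are sufficient conditions for particular designs. On the negative side, singular steady-state gains are a known obstacle for square plants (Koppel, 1982; Lovelett et al., 2022).

Several ideas we use come from outside MPC. Robotics distinguishes path tracking from global inversion and studies the connected components of solution sets (Baker and Wampler, 1988; Burdick, 1989; Hauser and Emmons, 2018). Mayhew et al. (2013) use memory to lift attitude paths. Path lifting is classically related to open mappings (Whyburn, 1942; Floyd, 1950) and to Lipschitz quotients (Bates et al., 1999). Continuous set-valued maps need not have continuous selections (Hermes, 1971), and closed submaps that permit bounded control rates appear in viability theory (Aubin, 1991). We know of no earlier necessary and sufficient condition for offset-free control of nonlinear models under vanishing increments.

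In this paper, we ask whether a continuous target map is necessary. It is not, and we give the exact conditions that replace it, with and without mismatch. Necessity holds for every causal controller that brings the plant to rest, even one that measures the state and disturbance. Sufficiency is achieved by the regulator of Kuntz and Rawlings (2024), under their terminal conditions, with a target selection that has memory. For contractive models with output disturbances, the two bounds on the tolerable mismatch coincide.

Section 2 states the problem. Sections 3 and 4 treat the cases without and with mismatch. Section 5 relates the conditions to linearizations and linear models, Section 6 gives examples, and Section 7 concludes. Proofs are in the appendices.

**Notation:** The Euclidean norm is $|\cdot|$, and $|x|_Q^2:=x^\top Qx$. The distance between two sets is the infimum of the distances between their points. For a signal $s$, let $\Delta s(k):=s(k)-s(k-1)$ and $\Delta s(0):=0$. The class $\mathcal K$ consists of continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. We set $1/0:=\infty$ and $1/\infty:=0$.

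## 2 Problem statement

We study the model
$$x^+=f(x,u,d),\qquad y=h(x,u,d),\qquad r=g(u,y),\tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb U$, and disturbance $d$. The signal $r$ should follow a setpoint $r_{\rm sp}$. Write $z:=(x,u)$ and $\beta:=(r_{\rm sp},d)$. The parameter $\beta$ always lies in a given set $\mathcal B$.

With a constraint function $\bar c$ and back-offs $\bar b>0$, the offset-free steady states are
$$\mathcal Z_O(\beta):=\{z\in\mathbb R^n\times\mathbb U \mid x=f(x,u,d),\ y=h(x,u,d),\ g(u,y)=r_{\rm sp},\ \bar c(u,y)+\bar b\le0\}.$$
Let $\mathcal E:=\{(z,\beta)\mid\beta\in\mathcal B,\ z\in\mathcal Z_O(\beta)\}$.

**Assumption 1 (Model and steady states).** The functions $f,h,g$ are locally Lipschitz and $\bar c$ is continuous. The set $\mathbb U$ is compact, and $\mathcal B$ is nonempty, compact, and convex. Each $\mathcal Z_O(\beta)$, $\beta\in\mathcal B$, is nonempty, and $\mathcal E$ is bounded.

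Thus $\mathcal E$ is compact.

### 2.1 Control objective

We measure performance by
$$\eta(k):=\operatorname{dist}\big((z(k),\beta(k)),\mathcal E\big)+|\Delta z(k)|.$$
On a bounded trajectory of (1), $\eta\to0$ holds exactly when the offset $r-r_{\rm sp}$ vanishes, the plant settles ($\Delta z\to0$), and the backed-off constraints hold asymptotically. Convergence to a continuous target map implies all three when $\Delta\beta\to0$.

A *controller* is any sequence of maps $(x(0),\beta(0),\dots,x(k),\beta(k))\mapsto u(k)\in\mathbb U$. No regularity is assumed.

Mismatch makes the disturbance respond to the motion of the plant. Fix a norm on $\beta$ and a seminorm on $z$, both written $\|\cdot\|$. A trajectory has *mismatch level* $\mu\ge0$ and *drift* $a\ge0$ if
$$\|\Delta\beta(k)\|\le\mu\max\{\|\Delta z(k)\|,\|\Delta z(k-1)\|\}+a(k),\qquad k\ge1.\tag{2}$$
For example, (2) holds if $d=\varphi(z,w_{\rm P})$, where $\varphi$ is $\mu$-Lipschitz in $z$ and uniformly continuous in a plant disturbance $w_{\rm P}$. The drift then accounts for $\Delta r_{\rm sp}$ and $\Delta w_{\rm P}$. Inequality (2) also admits mismatch with memory, such as a bias that creeps in proportion to actuator travel.

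**Definition 1 (Offset-free control).** A controller has *accuracy $\varepsilon$ at level $\mu$* if there exist an initial pair $(x(0),\beta(0))$ and $\delta>0$ with the following property: every closed-loop trajectory of (1) from that pair that satisfies (2), with $a\le\delta$ and $a\to0$, has $\limsup\eta\le\varepsilon$.

The controller *tolerates* $\mu$ if this holds with $\varepsilon=0$. It is *offset-free* if it tolerates $\mu=0$. The *mismatch margin* $\mu^*$ is the supremum of the levels tolerated by some controller, or zero if there are none.

Requiring only one initial pair strengthens the necessity results. The sufficiency results hold on regions of initial conditions.

### 2.2 Target families

**Definition 2 (Target families).** A *target family* is a set-valued map $T$ with closed graph such that $\varnothing\ne T(\beta)\subseteq\mathcal Z_O(\beta)$ for all $\beta\in\mathcal B$.

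(a) It is *persistent* if, for each $\beta$ and each connected component $\mathcal C$ of $\mathcal Z_O(\beta)$ that meets $T(\beta)$,
$$\operatorname{dist}(\mathcal C,T(\beta'))\to0\quad\text{as }\beta'\to\beta.$$

(b) It is *$L$-Lipschitz* if, for all $\beta,\beta'\in\mathcal B$ and $z\in T(\beta)$, some $z'\in T(\beta')$ satisfies $\|z'-z\|\le L\|\beta'-\beta\|$.

Let $L^*\in[0,\infty]$ be the infimum of those $L$ for which an $L$-Lipschitz target family exists.

A continuous selection $z_s(\beta)\in\mathcal Z_O(\beta)$ gives the persistent family $T=\{z_s\}$. Persistence is much weaker, since only *some* point of $\mathcal C$ need be close to $T(\beta')$. For instance, if every $\mathcal Z_O(\beta)$ is connected, then $\mathcal Z_O$ itself is persistent by compactness of $\mathcal E$.

### 2.3 Regulator and estimator

We index the regulator of Kuntz and Rawlings (2024) by the whole target $\tau=(z_s,\beta_s)\in\mathcal E$, where $z_s=(x_s,u_s)$ and $\beta_s=(r_s,d_s)$. Its costs are
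$$\ell(x,u,\tau):=|x-x_s|_Q^2+|u-u_s|_R^2+\sum_i q_i\max\{0,\bar c_i(u,h(x,u,d_s))\},$$
$$V_f(x,\tau):=|x-x_s|^2_{P(\tau)}.$$

**Assumption 2 (Terminal ingredients).** The matrices $Q,R,P(\tau)$ are positive definite, $P$ is continuous on $\mathcal E$, and $q_i>0$. There is $c_f>0$ such that, whenever $\tau\in\mathcal E$ and $V_f(x,\tau)\le c_f$, some $u\in\mathbb U$ satisfies
$$V_f(f(x,u,d_s),\tau)\le V_f(x,\tau)-\ell(x,u,\tau).$$

Fix $N\ge1$. For $\mathbf u\in\mathbb U^N$, let $x_0=x$, $x_{j+1}=f(x_j,u_j,d_s)$, and
$$V_N(x,\mathbf u,\tau):=V_f(x_N,\tau)+\sum_{j=0}^{N-1}\ell(x_j,u_j,\tau).$$
The regulator minimizes $V_N$ subject to $V_f(x_N,\tau)\le c_f$. Its value is $V_N^0(x,\tau)$, and $\kappa_N(x,\tau)$ is the first input of any minimizer. If the problem is infeasible, $V_N^0:=\infty$ and $\kappa_N\in\mathbb U$ is arbitrary.

For output feedback we use the noisy model
$$x^+=f(x,u,d)+w,\qquad y=h(x,u,d)+v,\tag{3}$$
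and write $\omega(k):=(w(k),v(k),\Delta\beta(k+1))$.

**Assumption 3 (Estimator).** There exist $c_e>0$ and $\lambda_e\in(0,1)$ such that, along every trajectory of (3), the estimate error $e:=(x-\hat x,d-\hat d)$ satisfies
$$|e(k)|\le c_e\Big(\lambda_e^k|e(0)|+\sum_{j<k}\lambda_e^{k-1-j}|\omega(j)|\Big).$$

This holds trivially if $x$ and $d$ are measured. Let $\hat\beta$ be the Euclidean projection of $(r_{\rm sp},\hat d)$ onto $\mathcal B$. The MPC law is
$$u(k)=\kappa_N(\hat x(k),\tau(k)).\tag{4}$$
Given a target family $T$, we start from any $\tau(0)=(z_s(0),\hat\beta(0))$ with $z_s(0)\in T(\hat\beta(0))$. It remains to choose the later targets.

## 3 Offset-free control without mismatch

Our first result identifies the models that admit an offset-free controller (see Appendices A.1 and B.2 for the proof).

**Theorem 1 (Existence of offset-free controllers).** *Under Assumptions 1 and 2, the following are equivalent.*

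*(a) Some controller is offset-free.*

*(b) For every $\varepsilon>0$, some controller has accuracy $\varepsilon$ at level zero.*

*(c) A persistent target family exists.*

*The implications (a)⇒(b)⇒(c) need only Assumption 1.*

Sufficiency uses a *target governor*, constructed in Appendix B.2. It lets the target lag slightly behind $\hat\beta$ while moving slowly through a connected set of steady states.

**Theorem 2 (MPC with a target governor).** *Let Assumptions 1–3 hold, let $T$ be persistent, and let the governor generate $\tau$. For each $\rho>0$, there exist $\delta>0$ and $\gamma\in\mathcal K$ such that the following holds for (3) and (4). If $V_N^0(\hat x(0),\tau(0))\le\rho$, $|e(0)|\le\delta$, and $\sup_k|\omega(k)|\le\delta$, then the regulator is always feasible and*
$$\limsup_{k\to\infty}\eta(k)\le\gamma\Big(\limsup_{k\to\infty}|\omega(k)|\Big).$$

**Remark 1.** Theorem 1 leaves no intermediate case. If exact offset-free control is impossible, there is an $\varepsilon_0>0$, depending only on the model, such that every controller has $\limsup\eta>\varepsilon_0$ for some signal with arbitrarily small, vanishing increments.

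For polynomial and piecewise affine models, condition (c) is a finite question (see Appendix C.1).

**Proposition 1 (Decidability).** *Suppose Assumption 1 holds and $\mathcal E$ is semialgebraic, given by a formula with rational coefficients. Then it is decidable whether a persistent target family exists.*

The governor makes discrete decisions. The next result, proved in Appendix A.3, implies that these can be unavoidable (Section 6.2).

**Proposition 2 (Continuous controllers).** *Suppose Assumption 1 holds and some offset-free controller consists of continuous maps. Then, for each $\varepsilon>0$, there is a continuous $\zeta:\mathcal B\to\mathbb R^n\times\mathbb U$ with $\operatorname{dist}((\zeta(\beta),\beta),\mathcal E)\le\varepsilon$ for all $\beta\in\mathcal B$.*

## 4 Offset-free control under mismatch

Without mismatch, a long reconfiguration is harmless if it is slow. Under (2), it lets the parameter move in proportion to the distance traveled, at any speed. The topological condition therefore becomes a metric one (see Appendices A.2 and B.3).

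**Theorem 3 (Existence of a mismatch margin).** *Let Assumption 1 hold.*

*(a) Suppose $\mu>0$ and, for every $\varepsilon>0$, some controller has accuracy $\varepsilon$ at level $\mu$. Then a $(1/\mu)$-Lipschitz target family exists. In particular, $\mu^*\le1/L^*$.*

*(b) If Assumption 2 also holds and the seminorm on $z$ is a norm, then $\mu^*>0$ if and only if $L^*<\infty$.*

### 4.1 Target selection with memory

Given an $L$-Lipschitz family $T$, take $\tau(k):=(z_s(k),\hat\beta(k))$ with
$$z_s(k)\in T(\hat\beta(k)),\qquad\|\Delta z_s(k)\|\le L\|\Delta\hat\beta(k)\|.\tag{5}$$
These constraints are always feasible. Any continuous SSTP cost may be minimized subject to them, and ties may be broken arbitrarily. Choosing the nearest point gives the catching-up rule of Moreau (1977).

For stability we allow a larger class than (2), which includes process and measurement errors:
$$|\omega(k)|\le\mu\big(|\Delta z(k+1)|+|\Delta z(k)|+\operatorname{dist}(z(k),T(\beta(k)))\big)+a(k).\tag{6}$$

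**Theorem 4 (Stability under mismatch).** *Let Assumptions 1–3 hold, and let $T$ be $L$-Lipschitz in the Euclidean norms. For each $\rho>0$, there exist $\mu,\delta,c>0$ and $\bar\lambda\in(0,1)$ such that the following holds for (3)–(5). If $V_N^0(\hat x(0),\tau(0))\le\rho$, $|e(0)|\le\delta$, and (6) holds with $0\le a\le\delta$, then the regulator is always feasible and*
$$\begin{aligned}\eta(k)&+|z(k)-z_s(k)|+|r(k)-r_{\rm sp}(k)|+|e(k)|\\&\le c\bar\lambda^k\big(|\hat x(0)-x_s(0)|+|e(0)|\big)+c\sum_{j=0}^k\bar\lambda^{k-j}a(j).\end{aligned}$$

**Remark 2.** For $T=\{z_s\}$, the mismatch bound in Proposition 6 of Kuntz and Rawlings (2024) has the form (6) on bounded sets. Theorem 4 thus extends their stability conclusion to set-valued targets.

### 4.2 Exact margin

For stable models with the usual output disturbance, the bound in Theorem 3(a) is attained (see Appendix B.4).

**Theorem 5 (Exact mismatch margin).** *Let Assumption 1 hold with $f=f_0(x,u)$ and $h=h_0(x,u)+d$. Suppose $f_0(\cdot,u)$ is a contraction in some norm, uniformly in $u\in\mathbb U$. Let $\|z\|:=\|u\|$ for any norm on the inputs. Then*
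$$\mu^*=1/L^*.$$
*Moreover, if $T$ is $L$-Lipschitz and $\mu L<1$, then the target rule (5) with*
$$\hat x^+=f_0(\hat x,u),\qquad\hat d=y-h_0(\hat x,u),\qquad u(k+1)=u_s(k)\tag{7}$$
*gives $\eta\to0$ from every initial condition, on every trajectory of (1) that satisfies (2) with $a\to0$.*

**Remark 3.** Controller (7) is the classical bias update and uses only setpoints and past input-output data. For these models, neither access to $(x,d)$ nor a more elaborate regulator increases the margin.

## 5 Linear systems connections

Suppose $f,h,g$ are continuously differentiable. Call $z\in\mathcal Z_O(\beta)$ *regular* if $u$ is interior to $\mathbb U$, the inequality $\bar c+\bar b\le0$ is strict, and
$$M_1:=\partial_z\begin{bmatrix}f(x,u,d)-x\\ g(u,h(x,u,d))\end{bmatrix}$$
has full row rank. This is the rank condition of the linear target problem, which Kuntz and Rawlings (2024, Lemma 1) use near the origin. With memory it yields a global criterion (see Appendix C.2).

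**Proposition 3 (Connected regular steady states).** *Let Assumption 1 hold with $f,h,g$ continuously differentiable. If the regular points of $\mathcal Z_O(\beta)$ form a nonempty connected set for every $\beta\in\mathcal B$, then $L^*<\infty$.*

Memory also matters for linear models with box constraints, where Lipschitz selections do exist (see Appendix C.3).

**Proposition 4 (Value of memory for linear models).** *There is $c>0$ such that, for all large $p$, some $G\in\mathbb R^{p\times2p}$ has the following properties. Consider*
$$x^+=Gu,\quad r=y=x+d,\quad r_{\rm sp}=0,\quad|d|\le1,\quad\mathbb U=[-1,1]^{2p},$$
*with $\|z\|:=|u|_\infty$ and $\|\beta\|:=|\beta|$.*

*(a) The margin satisfies $\mu^*\ge c\sqrt p$.*

*(b) No $\mu>\sqrt2$ is tolerated by a controller that must also ensure $z-z_s(\beta)\to0$ for a fixed continuous selection $z_s$.*

## 6 Examples

The first two subsections use
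$$x^+=\tfrac12(x+\varphi(u)),\qquad r=y=x+d,\qquad r_{\rm sp}=0,\qquad|d|\le1,$$
without output constraints. Steady states satisfy $\varphi(u)=b$, where $b:=-d$. Assumption 2 holds with $P=4Q/3$ and terminal input $u_s$, and Theorem 5 applies.

### 6.1 A fold and a dead zone

Let $\mathbb U=[-2,2]$ and $\varphi(u)=u^3-u$. Every $b$ has a regular steady state. At $b=-1$, the only one lies on the left branch. Persistence and closedness would force a target family to contain that branch up to its fold at $u=-1/\sqrt3$, where it disappears. Hence no controller is offset-free.

Now let $\varphi(u)=\operatorname{sign}(u)\max\{|u|-1,0\}$. Every steady-state set is connected, so an offset-free controller exists. The steady inputs at $b=\pm s$ are $2+2s$ apart for $0<s\le1$. Hence there is no continuous selection, $L^*=\infty$, and $\mu^*=0$.

### 6.2 Two thrusters

Let $\varphi(u)=u_1+u_2$ with $u_1,u_2\in\mathbb R^2$, $|u_1|\le1$, and $1/2\le|u_2|\le3$. The second thruster has a minimum thrust. The regular steady states correspond to
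$$\{u_1\mid |u_1|<1,\ |u_1-b|>1/2\},$$
which is nonempty and connected. By Proposition 3, Theorem 4 applies and $\mu^*>0$.

Nevertheless, every offset-free controller is discontinuous. Otherwise, Proposition 2 would give a continuous map $b\mapsto u_1(b)$ of the unit disc into itself with $|u_1(b)-b|\ge1/2-2\varepsilon>0$. This contradicts Brouwer's fixed-point theorem. The same argument excludes a continuous SSTP solution, whatever the cost.

### 6.3 A pointing problem

Let $x^+=0$, $y=x+d\in\mathbb R^2$, $|d|\le2$, and let $\mathbb U$ be the unit circle. Take
$$r=\max\{|y|-1,0\}(y-|y|u),\qquad r_{\rm sp}=0,$$
with Euclidean norms on $u$ and $\beta$. At steady state, $u$ is free when $|d|\le1$ and must point at $d$ otherwise. This is the geometry of the classical lady-in-the-lake pursuit game (Başar and Olsder, 1999).

For $L>1$, define the increasing function
$$I(L):=\int_{1/L}^1\sqrt{L^2-t^{-2}}\,dt=\sqrt{L^2-1}-\arccos(1/L).$$
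We claim that $I(L^*)=\pi$. Theorem 5 then gives $\mu^*=1/L^*\approx0.217$.

Suppose $I(L)=\pi$. Let $T(d)$ be the arc centered at $d/|d|$ with half-width $\int_{|d|}^1\sqrt{L^2-t^{-2}}\,dt$ when $1/L\le|d|\le1$. Use the whole circle for smaller $|d|$ and the single point $d/|d|$ for larger $|d|$. The end angles of the arcs have gradient norm at most $L$, so $T$ is $L$-Lipschitz.

Conversely, let $T$ be $L$-Lipschitz with $L>1$. Let $\chi(t)\in[0,\pi]$ be the largest angle between $d$ and $u\in T(d)$ over $|d|=t$. Then $\chi$ is Lipschitz and $\chi(1)=0$. For $t<1/L$, rotating $d$ away from a maximizing $u$ would increase any angle below $\pi$. Hence $\chi(1/L)=\pi$.

If $t>1/L$ and $\chi(t)<\pi$, move $d$ outward at unit speed, with tangential speed $1/(Lt)$ away from $u$. The radius grows at rate $\nu:=\sqrt{1-(Lt)^{-2}}$, and the angle falls at rate at most $L-1/(Lt^2)=L\nu^2$. Thus $\chi'\ge-\sqrt{L^2-t^{-2}}$ almost everywhere on $(1/L,1)$. Integrating gives $I(L)\ge\pi$.

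## 7 Conclusions

Under Assumptions 1 and 2, offset-free control is possible exactly when a persistent target family exists. Small mismatch of the form (2) can be tolerated exactly when a Lipschitz family exists. Neither condition requires a continuous target map, and MPC achieves both once its target selection has memory.

Three questions remain open. The necessity of a Lipschitz family uses mismatch with memory, and we do not claim it for a fixed memoryless plant perturbation. The exact margin is established only for the models of Theorem 5; for unstable models we have only the upper bound $1/L^*$ and the test for positivity. Finally, we give no efficient method for computing target families, and (5) is generally nonconvex.

## A Proofs of necessity

All three proofs use the following lemma. Given a finite parameter sequence ending at time $k_0$, a *$\delta'$-extension* is a finite continuation in $\mathcal B$ whose closed-loop trajectory satisfies (2) with $a=\delta'$ for $k>k_0$.

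**Lemma 1.** *Suppose a controller has accuracy $\varepsilon/2$ at level $\mu$, where $\varepsilon>0$. Then there exist a finite parameter sequence, ending at some time $k_0$, and $\delta'>0$ such that every $\delta'$-extension has $\eta(k)\le\varepsilon$ for $k>k_0$.*

*Proof.* Suppose not. Start from the initial pair and $\delta$ of Definition 1. At stage $j=1,2,\dots$, append a $(\delta/j)$-extension that ends at a new time with $\eta>\varepsilon$. The resulting trajectory has drift $a\le\delta$ with $a\to0$, but $\limsup\eta\ge\varepsilon$. This is a contradiction. ∎

Let $\mathcal R_\varepsilon$ be the set of pairs $(z(k),\beta(k))$, $k>k_0$, reached by these extensions. It is nonempty and lies within $\varepsilon$ of $\mathcal E$.

Take $(z_0,\beta_0)\in\mathcal R_\varepsilon$, an extension that reaches it, and $\beta'\in\mathcal B$. Let $z_{-1}$ be the preceding value of $z$. Continue the extension by moving the parameter along the segment toward $\beta'$, with steps
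$$\|\beta_i-\beta_{i-1}\|=\mu\|z_{i-1}-z_{i-2}\|+\delta'.\tag{8}$$
Shorten the last step so that $\beta_m=\beta'$. This is a $\delta'$-extension, so
$$(z_i,\beta_i)\in\mathcal R_\varepsilon,\qquad|z_i-z_{i-1}|\le\varepsilon,\qquad1\le i\le m.\tag{9}$$
In particular, $\mathcal R_\varepsilon$ projects onto $\mathcal B$.

Now suppose every positive accuracy is achievable at level $\mu$. The nonempty compact subsets of a compact set form a compact space in the Hausdorff metric. Hence, along some sequence $\varepsilon_j\to0$, the closures of $\mathcal R_{\varepsilon_j}$ converge to a compact subset of $\mathcal E$ that projects onto $\mathcal B$. This limit is the graph of a target family $T$.

### A.1 Proof of necessity in Theorem 1

The implication (a)⇒(b) is immediate. Assume (b). We show that the family $T$ above is persistent.

Let $z\in T(\beta)$ lie in the component $\mathcal C$, and let $\sigma>0$. A component of a compact metric space has arbitrarily small neighborhoods that are both open and closed. Therefore there is an open set $O\supseteq\mathcal C$ in the ambient space, contained in the $\sigma$-neighborhood of $\mathcal C$, whose boundary misses $\mathcal Z_O(\beta)$. By compactness, there exist $s,\kappa>0$ such that
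$$\partial O\times\{\beta''\in\mathcal B\mid|\beta''-\beta|\le s\}$$
is at distance at least $\kappa$ from $\mathcal E$.

Let $|\beta'-\beta|\le s$. Choose points of $\mathcal R_{\varepsilon_j}$ that converge to $(z,\beta)$, and continue each to $\beta'$ by (8). For large $j$, the chain starts with $z_0\in O$, its parameters stay within $s$ of $\beta$, and $2\varepsilon_j<\kappa$.

If $z_i\in O$ and $z_{i+1}\notin O$, the segment between them contains some $\tilde z\in\partial O$. By (9), $(\tilde z,\beta_i)$ is within $2\varepsilon_j$ of $\mathcal E$, which is impossible. Thus the chain ends in $O$. A limit of these endpoints lies in $\overline O\cap T(\beta')$, so $\operatorname{dist}(\mathcal C,T(\beta'))\le\sigma$. ∎

### A.2 Proof of Theorem 3(a)

Choose $c$ with $\|z\|\le c|z|$ for all $z$. The steps (8) lie on one segment, so summing them for $2\le i\le m-1$ gives
$$\mu\sum_{i=1}^{m-2}\|z_i-z_{i-1}\|\le\|\beta'-\beta_0\|.$$
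At most two steps of $z$ remain, and (9) bounds them. Hence
$$\|z_m-z_0\|\le\|\beta'-\beta_0\|/\mu+2c\varepsilon.$$
Given $z\in T(\beta)$, apply this to points of $\mathcal R_{\varepsilon_j}$ that converge to $(z,\beta)$. A limit $z'$ of the endpoints lies in $T(\beta')$ and satisfies $\|z'-z\|\le\|\beta'-\beta\|/\mu$. ∎

### A.3 Proof of Proposition 2

Apply Lemma 1 with $\mu=0$. Choose an integer $J\ge1$ such that $J\delta'$ exceeds the $\|\cdot\|$-diameter of $\mathcal B$. For each $\beta$, extend the sequence from $\beta(k_0)$ to $\beta$ in $J$ equal steps, and let $\zeta(\beta):=z(k_0+J)$. This is a finite composition of continuous maps, and $\eta(k_0+J)\le\varepsilon$. ∎

## B Proofs of sufficiency

### B.1 Regulator and estimator bounds

Fix $\rho>0$ and write $W:=\sqrt{V_N^0}$. Constants denoted $C$ may change from line to line, but do not depend on the trajectory, $\mu$, or $\delta$.

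The next lemma combines the usual shifted-sequence argument (Allan et al., 2017; Kuntz and Rawlings, 2024) with a square root of the value function, as in Schiller et al. (2026).

**Lemma 2.** *Under Assumptions 1 and 2, there exist $\lambda\in(0,1)$ and $C,\delta_1>0$ such that $W(x,\tau)\le\sqrt\rho$ implies*
$$|(x,\kappa_N(x,\tau))-z_s|\le CW(x,\tau),\qquad W(x,\tau)\le C|x-x_s|.\tag{10}$$
*If also $\tau^+\in\mathcal E$ and $p:=|x^+-f(x,\kappa_N(x,\tau),d_s)|+|\tau^+-\tau|\le\delta_1$, then*
$$W(x^+,\tau^+)\le\lambda W(x,\tau)+Cp\le\sqrt\rho.\tag{11}$$

*Proof.* The first stage cost gives the first bound in (10). Iterating Assumption 2 gives $V_N^0\le V_f$ on the terminal set. That set contains a ball about $x_s$ whose radius is independent of $\tau$. Outside the ball, $V_N^0\le\rho\le C|x-x_s|^2$. This proves (10).

Let $\bar x:=f(x,\kappa_N(x,\tau),d_s)$. Form $\tilde{\mathbf u}$ by shifting the optimal sequence and appending an input from Assumption 2. By (10), there is a uniform $\lambda_0\in(0,1)$ with
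$$V_N(\bar x,\tilde{\mathbf u},\tau)\le W^2-|x-x_s|_Q^2\le\lambda_0^2W^2.$$
Since $P$ is bounded and $Q$ is positive definite, the terminal cost of this candidate is at most $\theta c_f$ for a uniform $\theta<1$. All arguments lie in compact sets. By uniform continuity, $\tilde{\mathbf u}$ is feasible at $(x^+,\tau^+)$ if $\delta_1$ is small.

Fix $\lambda\in(\lambda_0,1)$. Stack the deviations of the predicted states and inputs from the target into one vector. Since $f$ is locally Lipschitz, replacing $(\bar x,\tau)$ by $(x^+,\tau^+)$ changes this vector by at most $Cp$.

The back-off gives $\rho_0>0$ such that, if $W\le\rho_0$ and $\delta_1$ is small, all constraint penalties vanish on the perturbed prediction. Its cost is then a squared weighted norm of the deviation vector. Shrink $\delta_1$ so that $P(\tau^+)\preceq(\lambda/\lambda_0)^2P(\tau)$. The triangle inequality gives
$$W(x^+,\tau^+)\le(\lambda/\lambda_0)(\lambda_0W+Cp).$$

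If instead $W>\rho_0$, uniform continuity gives, for small $\delta_1$,
$$V_N(x^+,\tilde{\mathbf u},\tau^+)\le\lambda_0^2W^2+(\lambda^2-\lambda_0^2)\rho_0^2\le\lambda^2W^2.$$
Finally, shrink $\delta_1$ so that $C\delta_1\le(1-\lambda)\sqrt\rho$. ∎

In closed loop, let $W(k):=W(\hat x(k),\tau(k))$, and let $p(k)$ be the quantity in Lemma 2 for the transition of $(\hat x,\tau)$ from $k$ to $k+1$. Define
$$S(0):=|e(0)|,\qquad S(k+1):=\lambda_eS(k)+|\omega(k)|.$$
Assumption 3 and nonexpansiveness of the projection give
$$|\hat\beta(k)-\beta(k)|\le|e(k)|\le c_eS(k),\qquad|\Delta\hat\beta(k+1)|\le C(S(k)+|\omega(k)|).\tag{12}$$

If $W(k)\le\sqrt\rho$ and $S(k)\le1$, then $x(k)$ and $\hat x(k)$ lie in a fixed bounded set. Thus (3), (10), and (12) give
$$|z(k)-z_s(k)|\le C(W(k)+S(k)),\qquad p(k)\le C(S(k)+|\omega(k)|+q(k)),\tag{13}$$
where
$$q(k):=|\beta_s(k)-\hat\beta(k)|+|\Delta\tau(k+1)|.$$

### B.2 Proof of Theorem 2 and sufficiency in Theorem 1

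**Saturation:** Replace $T(\beta)$ by the union of the components of $\mathcal Z_O(\beta)$ that meet it. The distance condition in Definition 2(a) is preserved.

The graph also remains closed. Indeed, let $(z_j,\beta_j)\to(z,\beta)$, where $z_j$ lies in a component $\mathcal C_j$ that meets the original $T(\beta_j)$. A Hausdorff limit of a subsequence of the $\mathcal C_j$ is connected, lies in $\mathcal Z_O(\beta)$, contains $z$, and meets the original $T(\beta)$.

We call the new family *saturated* and denote its compact graph by $\mathcal G$.

**Chains:** We claim that each $\varepsilon>0$ has associated numbers $s_\varepsilon>0$ and $J_\varepsilon<\infty$ with the following property. If $(z,\beta)\in\mathcal G$, $\beta'\in\mathcal B$, and $|\beta'-\beta|\le s_\varepsilon$, then a chain in $\mathcal G$ joins $(z,\beta)$ to a point with parameter $\beta'$. The chain has at most $J_\varepsilon$ steps, each of length at most $\varepsilon$, and its parameters stay within $\varepsilon$ of $\beta$.

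Fix $(z^\circ,\beta^\circ)\in\mathcal G$, and let $\mathcal C$ be the component containing $z^\circ$. Since $\mathcal C$ is compact and connected, $z^\circ$ can be joined to each of its points by an $\varepsilon$-chain in $\mathcal C$ with a bounded number of steps. By persistence, choose $0<s^\circ\le\varepsilon/4$ such that $\operatorname{dist}(\mathcal C,T(\beta'))\le\varepsilon/2$ whenever $|\beta'-\beta^\circ|\le2s^\circ$.

Suppose $(z,\beta)$ is within $s^\circ$ of $(z^\circ,\beta^\circ)$ and $|\beta'-\beta|\le s^\circ$. Step to $(z^\circ,\beta^\circ)$, move through $\mathcal C\times\{\beta^\circ\}$ to the point nearest $T(\beta')$, and step to $T(\beta')\times\{\beta'\}$. A finite subcover of $\mathcal G$ proves the claim.

Apply the claim with $\varepsilon=2^{-j}$, $j\ge1$, taking the radii strictly decreasing to zero and the step counts nondecreasing. For larger parameter changes, use a single step. We obtain a bounded nondecreasing function $\alpha$, with $\alpha(0)=\alpha(0+)=0$, and a nonincreasing function $J:(0,\infty)\to\mathbb N$. Every parameter change of size $s>0$ is achieved by a chain with at most $J(s)$ steps, whose step lengths and parameter deviations are at most $\alpha(s)$.

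**Governor:** The governor works in episodes. An episode starts at a time $k_0$ with lag $s:=|\beta_s(k_0)-\hat\beta(k_0)|$.

If $s=0$, hold the target for one sample and end the episode. Otherwise, follow a chain toward $\hat\beta(k_0)$, one step per sample. End the episode at the first $k>k_0$ at which the chain is complete or $|\hat\beta(k)-\hat\beta(k_0)|>s/2$. The next episode starts at that time. This rule is causal, and every episode is finite.

**Governor bounds:** Suppose $|\Delta\hat\beta|\le t$ during an episode. Then the lag never exceeds $\alpha(s)+2s+t$, and
$$q\le2\alpha(s)+2s+t.\tag{14}$$
If $\hat\beta$ ends within $s/2$ of its starting value, the next lag is at most $s/2$. Otherwise $s=0$ or $s<2J(s)t$, so
$$s\le\vartheta(t):=\sup\big(\{0\}\cup\{\sigma>0\mid\sigma<2J(\sigma)t\}\big).$$
The function $\vartheta$ is finite and nondecreasing. It tends to zero with $t$, because $J$ is bounded on each interval $[\sigma,\infty)$ with $\sigma>0$. In all cases, the next lag satisfies
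$$s^+\le\max\{s/2,\psi(t)\},\qquad\psi(t):=\alpha(\vartheta(t))+2\vartheta(t)+t.$$

The first lag is zero. Hence all starting lags are at most $\psi(\sup|\Delta\hat\beta|)$, and their limit superior is at most $\psi(t)$ for each $t>\limsup|\Delta\hat\beta|$. Choose $\Gamma\in\mathcal K$ with $\Gamma(t)\ge2\alpha(\psi(2t))+2\psi(2t)+2t$. Then (14) gives
$$\sup q\le\Gamma(\sup|\Delta\hat\beta|),\qquad\limsup q\le\Gamma(\limsup|\Delta\hat\beta|).\tag{15}$$

**Closed loop:** The hypotheses give $S\le\delta/(1-\lambda_e)$. By (12), (13), and (15), we can choose $\delta$ so small that $W(k)\le\sqrt\rho$ implies $p(k)\le\delta_1$. Lemma 2 and induction give feasibility at all times.

Let $t:=\limsup|\omega|$. Then $\limsup S\le t/(1-\lambda_e)$ and $\limsup q\le\Gamma(Ct)$. By (11) and (13), $\limsup W\le C(t+\Gamma(Ct))$. Finally,
$$\eta(k)\le2|z(k)-z_s(k)|+|z(k-1)-z_s(k-1)|+q(k)+q(k-1)+|e(k)|.$$
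This proves Theorem 2.

For (c)⇒(a) in Theorem 1, use the measured state and disturbance, take $w=v=0$, and start at $x(0)=x_s(0)$. ∎

### B.3 Proof of Theorems 4 and 3(b)

By (5) and (12), $q(k)\le(1+L)|\Delta\hat\beta(k+1)|\le C(S(k)+|\omega(k)|)$. Thus, whenever $W(k)\le\sqrt\rho$ and $S(k)\le1$, (13) and the Lipschitz property of $T$ give
$$p\le C(S+|\omega|),\qquad\operatorname{dist}(z,T(\beta))\le C(W+S).\tag{16}$$
Write $m(k):=|\Delta z(k)|$. Under the same conditions, boundedness of $x(k)$ and $\mathbb U$ gives a constant $M$ with
$$m(k+1)\le M+|\omega(k)|,\qquad\operatorname{dist}(z(k),T(\beta(k)))\le M.$$

**Invariance:** Choose $s_0\in(0,1]$ with $2Cs_0\le\delta_1$, using the constant in (16). Take $\mu\le1/2$ and $\delta\le s_0$ so small that
$$2\mu(3M+1)+2\delta\le(1-\lambda_e)s_0.$$
We show by induction that $W\le\sqrt\rho$, $S\le s_0$, and $m\le M+1$. These bounds hold initially. If they hold at time $k$, then (6) gives
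$$|\omega(k)|\le\mu(3M+1+|\omega(k)|)+\delta,$$
so $|\omega(k)|\le(1-\lambda_e)s_0$. Therefore $S(k+1)\le s_0$, $m(k+1)\le M+1$, and $p(k)\le\delta_1$. Lemma 2 completes the induction.

**Decay:** By (11), (13), (16), and the bound on $q$, there is one constant $C$ such that
$$W^+\le\lambda W+C(S+|\omega|),\qquad S^+=\lambda_eS+|\omega|,\qquad m^+\le C(W+S+|\omega|).$$
Define
$$Y:=m+A_1W+A_2S,\qquad A_1:=\frac{2C}{1-\lambda},\qquad A_2:=\frac{2C(1+A_1)}{1-\lambda_e}.$$
Then $Y^+\le\lambda_1Y+C_1|\omega|$ for a constant $C_1$, where $\lambda_1:=(1+\max\{\lambda,\lambda_e\})/2<1$.

If $\mu C\le1/2$, then (6) and (16) give $|\omega|\le C_2\mu Y+2a$, with $C_2$ independent of $\mu$. Shrink $\mu$ so that $\bar\lambda:=\lambda_1+C_1C_2\mu<1$. Then
$$Y^+\le\bar\lambda Y+2C_1a.\tag{17}$$

By (10), $Y(0)\le C(|\hat x(0)-x_s(0)|+|e(0)|)$. By (12) and (13), $\eta+|z-z_s|+|e|\le CY$. Since $g$ and $h$ are locally Lipschitz,
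$$|r-r_{\rm sp}|\le C(|z-z_s|+|\beta-\hat\beta|+|v|)\le C(Y+a).$$
Iterating (17) proves Theorem 4.

For Theorem 3(b), necessity is part (a). For sufficiency, a Lipschitz family is also Lipschitz in the Euclidean norms. Apply Theorem 4 with measured $(x,d)$, $w=v=0$, and $x(0)=x_s(0)$. Inequality (2) at time $k+1$ implies (6) at time $k$, after multiplying $\mu$ and the shifted drift by fixed constants. ∎

### B.4 Proof of Theorem 5

Theorem 3(a) gives $\mu^*\le1/L^*$, so it suffices to prove the statement about (7).

Contraction and compactness of $\mathbb U$ imply that $x$ and $\hat x$ are bounded and $x-\hat x\to0$. Hence $\hat\beta-\beta\to0$. By (2) and (5),
$$\|\Delta u(k+1)\|\le L\|\Delta\hat\beta(k)\|\le\mu L\max\{\|\Delta u(k)\|,\|\Delta u(k-1)\|\}+o(1).$$
The increments are bounded and $\mu L<1$. Taking limits superior gives $\Delta u\to0$, and then (2) gives $\Delta\beta\to0$.

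Let $X(u)$ be the unique fixed point of $f_0(\cdot,u)$. It is uniformly continuous on $\mathbb U$, so $X(u(k+1))-X(u(k))\to0$. Contraction now gives $x(k)-X(u(k))\to0$. Since $z_s(k-1)=(X(u(k)),u(k))$, we obtain
$$(z(k),\beta(k))-(z_s(k-1),\hat\beta(k-1))\to0.$$
The second pair lies in $\mathcal E$, and $\Delta z\to0$. Therefore $\eta\to0$. ∎

## C Establishing the target conditions

### C.1 Proof of Proposition 1

We use Hardt's triviality theorem (Basu et al., 2006, Chapter 9). It partitions $\mathcal B$ into finitely many semialgebraic sets $A$, over each of which $\mathcal E$ is semialgebraically homeomorphic to a product $A\times F$, by a map that preserves the parameter. We may take each $A$ connected.

Such a partition can be computed. The theorem holds over the real algebraic numbers, so one can enumerate candidate partitions and homeomorphisms and check them by quantifier elimination. Connected components of semialgebraic sets are also computable (Basu et al., 2006, Chapter 16).

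Call the connected components of the part of $\mathcal E$ over $A$ *sheets*. There are finitely many. By the product structure, each sheet is relatively open over $A$, contains the graph of a continuous selection on $A$, and meets each $\mathcal Z_O(\beta)$, $\beta\in A$, in exactly one component.

If a persistent family exists, so does a saturated one, $T$, by Appendix B.2. Fix a sheet, and consider the set of $\beta\in A$ for which its component lies in $T(\beta)$. This set is closed in $A$, because membership can be tested on the continuous selection and $T$ has closed graph. It is open in $A$, because persistence supplies nearby points of the graph of $T$, and these lie in the same sheet. Hence it is empty or all of $A$.

The graph of $T$ is therefore a union of sheets. There are finitely many such unions. For each one, closedness, projection onto $\mathcal B$, and the distance condition for each of its sheets are first-order statements over the reals. Quantifier elimination decides them. ∎

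### C.2 Proof of Proposition 3

It suffices to use Euclidean norms.

**Local homotopies:** Near a regular point, the implicit function theorem expresses all steady states as a continuously differentiable function of $\beta$ and of some free coordinates of $z$, ranging over a ball. In particular, a Lipschitz local selection passes through every regular point.

Consider two Lipschitz local selections whose values at a parameter $b$ lie in one such chart. Interpolating the free coordinates joins them, near $b$, by a Lipschitz homotopy of selections. Such homotopies can be concatenated. The regular points over $b$ are connected, so any two Lipschitz local selections that are regular at $b$ can be joined in this way near $b$.

**Uniform choices:** Choose finitely many compact sets $K_i\subseteq\mathcal B$ whose relative interiors cover $\mathcal B$, and regular Lipschitz selections $s_i$ on neighborhoods of them. Write $\mathcal B(b,\varepsilon):=\{\beta\in\mathcal B\mid|\beta-b|\le\varepsilon\}$. Compactness gives $\varepsilon,\Lambda>0$ with two properties.

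1. Each $\mathcal B(b,\varepsilon)$ lies in some $K_j$.
2. For each $b\in K_i\cap K_j$, there is a map $H$ on $[0,1]\times\mathcal B(b,\varepsilon)$, $\Lambda$-Lipschitz in each argument, with $H(t,\beta)\in\mathcal Z_O(\beta)$, $H(0,\cdot)=s_i$, and $H(1,\cdot)=s_j$.

**The family:** Let $\mathcal G_0$ consist of all pairs $(H(t,\beta),\beta)$ with $|\beta-b|\le t\varepsilon$, where $b\in K_i$, $\mathcal B(b,\varepsilon)\subseteq K_j$, and $H$ is as in property 2. It contains $(s_i(b),b)$ for every $b\in K_i$, so it projects onto $\mathcal B$.

From any such pair, move $\beta$ toward a given $\beta'$ at unit speed, and increase $t$ at rate $1/\varepsilon$. The pair stays in $\mathcal G_0$, and $z$ moves at speed at most $L:=\Lambda(1+1/\varepsilon)$. At $t=1$, the pair is $(s_j(\beta),\beta)$ with $\beta\in K_j$, so we can restart from $t=0$.

Each complete stage covers distance $\varepsilon$. Hence we reach a pair $(z',\beta')\in\mathcal G_0$ with $|z'-z|\le L|\beta'-\beta|$. By compactness, the closure of $\mathcal G_0$ has the same property. It is the graph of an $L$-Lipschitz target family. ∎

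### C.3 Proof of Proposition 4

We use the following form of the theorem of Kashin (1977); see also Lyubarskii and Vershynin (2010). There is an absolute constant $K$ such that, for every $p$, some $G\in\mathbb R^{p\times2p}$ satisfies $GG^\top=I$ and represents each $y\in\mathbb R^p$ as $y=Gu$ with $|u|_\infty\le l|y|$, where $l:=K/\sqrt p$. Take $p$ large enough that $l\le1/2$.

**Part (a):** Let $Gu=-d$ with $u\in\mathbb U$. Let $|d'|\le1$ and $s:=|d'-d|$. Choose $u_1,u_0$ with
$$Gu_1=Gu_0=-d',\qquad|u_1-u|_\infty\le ls,\qquad|u_0|_\infty\le1/2.$$
Set $t:=ls/(1/2+ls)$ and $u':=(1-t)u_1+tu_0$. Then $Gu'=-d'$, and
$$|u'|_\infty\le(1-t)(1+ls)+t/2=1,\qquad|u'-u|_\infty\le ls+3t/2\le4ls.$$
Thus $\mathcal Z_O$ is $4l$-Lipschitz. Theorem 5 gives $\mu^*\ge\sqrt p/(4K)$.

**Part (b):** The proof of Theorem 3(a) uses only compactness of $\mathcal E$, so it applies with $\mathcal E$ replaced by the graph of $z_s$. Hence, if $\mu$ is tolerated, $u_s$ is $(1/\mu)$-Lipschitz from $|\cdot|$ to $|\cdot|_\infty$.

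By Rademacher's theorem, $u_s$ has a derivative $D$ at some interior point of the unit ball. Each of the $2p$ rows of $D$ has Euclidean norm at most $1/\mu$, and $GD=-I$. In the Frobenius norm,
$$p=|GD|_F^2\le|D|_F^2\le2p/\mu^2.$$
Therefore $\mu\le\sqrt2$. ∎
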